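# The Exact Range of Stopping Times for Consistency of Untruncated $L_2$Boosting with Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann (2002) showed that $L_2$Boosting with regression trees estimates every square-integrable regression function consistently, if terminal nodes contain $N_n\gg n^{2/3}$ observations and the number of iterations $m_n\to\infty$ is $o(\log n)$. We determine all stopping times for which this conclusion holds. Let $N_n=o(n)$ grow at least like a power of $n$. With two or more predictor variables, the estimator is universally consistent if and only if $m_n\to\infty$ and $m_n=O(N_n/\log n)$. With one predictor variable and midpoint splits, the second condition becomes $m_n=o(n^2)$. The estimator is neither truncated nor penalized, and the response needs only a second moment. The condition $m_n=O(N_n/\log n)$ is sufficient for smaller nodes too, and it gives almost sure convergence. If the minimal node size stays bounded and there are at least two predictor variables, no sequence $m_n$ is universally consistent.

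**Key Words:** boosting, early stopping, matching pursuit, minimal node size, nonparametric regression, universal consistency

**Heading:** Stopping Times for Boosting

## 1 Introduction

$L_2$Boosting fits a regression tree to the current residuals, adds it to the estimate, and repeats (Friedman, 2001). It is a form of matching pursuit (Mallat and Zhang, 1993), regularized by the number of iterations $m_n$ and the minimal number $N_n$ of observations in a terminal node. Bühlmann (2002, Theorem 1) established its $L_2$-consistency for any predictor distribution on $\mathbb R^p$, under second moment conditions. His trees have $p+1$ terminal nodes, and he requires $n^{-2/3}N_n\to\infty$, $m_n\to\infty$ and $m_n=o(\log n)$. He left open how fast $m_n$ may grow.

Later work allows longer runs for other procedures or weaker criteria. Zhang and Yu (2005) treat general convex losses with restricted step sizes. Bartlett and Traskin (2007) prove Bayes risk consistency of AdaBoost after $n^{1-\epsilon}$ iterations; there only the sign of the fit matters. Barron et al. (2008) prove universal consistency of orthogonal and relaxed greedy algorithms for bounded responses, with a truncated fit. Biau and Cadre (2017) use a penalty. Further consistency results for suitably stopped boosting are due to Bickel et al. (2006) and, in linear models, to Bühlmann (2006). Dombry and Duchamps (2022) study the large sample limit with a vanishing learning rate, and Delong et al. (2026) the convergence of the training loss.

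Truncation of the fit is the usual way to make least squares estimators accessible to empirical process theory (Györfi et al., 2002, Chapter 10). But it leaves open whether the function which boosting actually returns is close to the regression function in $L_2$. We know of no earlier result which determines the permissible $m_n$ for that function.

We answer this question for the node sizes of Bühlmann's theorem, in every dimension. For $p\ge2$ the limit is $m_n=O(N_n/\log n)$, including the logarithm and the capital $O$. For example, $N_n=n^{3/4}$ permits of the order $n^{3/4}/\log n$ iterations, and no larger order. We also weaken the requirement $n^{-2/3}N_n\to\infty$ to $N_n/\log n\to\infty$.

## 2 $L_2$Boosting with a minimal node size

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and let $f(x)=\mathbb E[Y|X=x]$. We write $P$ for their distribution and $P_n$ for the empirical distribution of the first $n$ pairs. The corresponding $L_2$-norms are $\|\cdot\|$ and $\|\cdot\|_n$. Thus $\|\hat F-f\|^2=\mathbb E_X|\hat F(X)-f(X)|^2$ for a new predictor $X$.

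Fix an integer $d\ge2$ and a shrinkage factor $0<\nu\le1$. A *tree* is a partition of $\mathbb R^p$ obtained by at most $d-1$ successive splits of a cell into its parts with $x_j\le t$ and $x_j>t$. Its cells, the terminal nodes, are rectangles. A tree is *admissible* if each cell contains at least $N_n\ge1$ of $X_1,\ldots,X_n$. Let $\mathcal G_n$ be the class of functions which are constant on the cells of some admissible tree.

**$L_2$Boosting algorithm**

*Step 1 (initialization).* Put $\hat F_n^{(0)}\equiv0$ and $k=0$.

*Step 2.* Choose
$$g_k\in\operatorname{argmin}_{g\in\mathcal G_n}\|Y-\hat F_n^{(k)}-g\|_n^2, \tag{2.1}$$
and put $\hat F_n^{(k+1)}=\hat F_n^{(k)}+\nu g_k$.

*Step 3 (iteration).* Replace $k$ by $k+1$, and return to Step 2 unless $k=m_n$.

For $\nu=1$ this is the algorithm analyzed by Bühlmann (2002), with the least squares selection of his formulae (2.1) and (2.4). Ties in (2.1), including the position of a split between two observations, may be resolved by any measurable rule. We speak of *midpoint splits* if each split lies halfway between the two neighbouring observed values.

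Let $f^*$ be the projection of $f$ onto the closed linear span in $L_2(P)$ of the indicators of cells of trees. If $d\ge p+1$, every orthant is such a cell, and hence $f^*=f$.

## 3 Consistency

We use two assumptions.

(A1) $\mathbb E Y^2<\infty$.

(A2) $N_n=o(n)$.

The errors $Y-f(X)$ may depend on $X$. Condition (A2) is implicit in Bühlmann (2002), and it is necessary by Corollary 1 below. We call the algorithm *universally consistent* if $\|\hat F_n^{(m_n)}-f^*\|=o_P(1)$ for every distribution satisfying (A1).

**Theorem 1** *Assume (A1) and (A2), and let $p\ge1$, $d\ge2$. If $m_n\to\infty$ and $m_n=O(N_n/\log n)$, then*
$$\mathbb E_X|\hat F_n^{(m_n)}(X)-f^*(X)|^2\to0\quad\text{almost surely.}$$
*In particular, for $d=p+1$ the estimator converges to $f$.*

All three theorems of this section are proved in section 6. The next one is a converse, and it holds even without noise.

**Theorem 2** *Let $3\le d\le p+1$, assume (A2), and let $m_n\to\infty$ with*
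$$\sup_n\frac{m_n\log(2N_n)}{N_n}=\infty .$$
*Then there are a bounded predictor $X$, a function $f=f^*\in L_2(P)$ and sample sizes $n_1<n_2<\ldots$ such that, for $Y=f(X)$ and every rule for ties,*
$$\mathbb P\big[\|\hat F_{n}^{(m_n)}-f\|^2\ge2^{j-1}\big]\ge1/4\qquad(n=n_j,\ j=1,2,\ldots).$$

A single predictor variable behaves differently.

**Theorem 3** *Let $p=1$ and $d=2$, with midpoint splits. Assume (A2), $N_n\ge\log^2n$ for large $n$, and $m_n\to\infty$. Then $L_2$Boosting is universally consistent if and only if $m_n=o(n^2)$.*

Together these give the exact form of Bühlmann's theorem.

**Corollary 1** *Let $d=p+1$, with midpoint splits if $p=1$. Suppose that $N_n\ge n^\kappa$ for some $\kappa>0$ and all large $n$. Then $L_2$Boosting is universally consistent if and only if $N_n=o(n)$, $m_n\to\infty$ and*
$$m_n=o(n^2)\ \text{ for } p=1,\qquad m_n=O(N_n/\log n)\ \text{ for } p\ge2 .$$

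Proof: In view of Theorems 1–3, only the necessity of the first two conditions remains. Take $X=(U,\ldots,U)$ and $Y=U$, with $U$ uniform on $[0,1]$. The fit is a step function of $U$ with at most $pm_n$ jumps, and it is constant up to the $N_n$-th smallest observation. It cannot converge to $U$ along a subsequence on which $m_n$ or $n/N_n$ is bounded. $\square$

**Corollary 2** *If $Y\in\{0,1\}$ and $d\ge p+1$, then under the conditions of Theorem 1 the misclassification risk of $\mathbf 1_{[\hat F_n^{(m_n)}>1/2]}$ converges almost surely to the Bayes risk.*

Proof: The excess risk is at most $2\|\hat F_n^{(m_n)}-f\|$. $\square$

**Remark 1.** Some growth of the node size is indispensable when $3\le d\le p+1$. If $N_n$ is bounded, Theorem 2 excludes every $m_n\to\infty$, and the proof of Corollary 1 excludes all other sequences.

**Remark 2.** The proof of Theorem 1 is pathwise. It covers data-dependent stopping times with $m_n\to\infty$ and $m_n\le CN_n/\log n$ almost surely. It also covers least squares fits on admissible trees whose reduction of the residual sum of squares is at least a fixed fraction of the best possible, since this only adds a constant factor in (6.2). Trees grown one split at a time need not have this property.

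## 4 The role of the node size

This section is an informal guide to the proofs.

The squared empirical norms of the fitted trees have a bounded sum. After $m$ steps, the absolute node values therefore add up to at most $V\approx\sqrt{mn/N_n}$. The data prevent these values from accumulating at an observed point. They do not prevent it on a set without observations, and a rectangle without observations can have probability of order $\log n/n$. This suggests an error of order
$$V^2\log n/n\approx m\log n/N_n .$$
Lemma 3 shows that nothing worse can happen.

For the converse, the algorithm must be made to find such an empty set. We place atoms on a staircase in the plane, so that the alternating sum of the fitted values along the staircase is nearly zero. The first atom has a large response. Once it is fitted, an equally large amount must appear elsewhere on the staircase. Among $T$ light atoms of probability $\log T/n$, exactly one is unobserved with probability about $1/e$. Spreading the amount over all light atoms would be harmless. But the least squares choice of split points moves almost all of it to the unobserved atom, where it costs nothing in the training error.

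On the line with midpoint splits, every value of the fit is also its value at an observation, and its jumps are controlled by those of the responses. The limit on $m_n$ then comes from ordinary overfitting of the noise.

## 5 Conclusions

Table 5.1 compares the results for $d=p+1$. All rows presuppose $N_n=o(n)$ and $m_n\to\infty$.

| reference | dimension | node size | iterations | status |
|---|---|---|---|---|
| Bühlmann (2002) | any | $N_n\gg n^{2/3}$ | $o(\log n)$ | sufficient |
| Theorem 1 | any | $N_n\gg\log n$ | $O(N_n/\log n)$ | sufficient, almost surely |
| Theorems 1, 2 | $p\ge2$ | $N_n\ge n^\kappa$ | $O(N_n/\log n)$ | necessary and sufficient |
| Theorem 3 | $p=1$ | $N_n\ge\log^2n$ | $o(n^2)$ | necessary and sufficient |

Table 5.1: Universal consistency of untruncated $L_2$Boosting.

For $p\ge2$ and nodes smaller than every power of $n$, a gap remains between the sufficient order $N_n/\log n$ and the necessary order $N_n/\log(2N_n)$. Also, the function in Theorem 2 is unbounded, and we do not claim that Theorem 1 is sharp for bounded responses.

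## 6 Proofs

We write $N=N_n$, $m=m_n$, $F_k=\hat F_n^{(k)}$, $\hat F=F_m$, and
$$r_k=Y-F_k,\qquad e_k=\|r_k\|_n^2,\qquad\rho_k=\|g_k\|_n,\qquad\sigma_*^2=\|Y-f^*\|^2 .$$
Constants $c,C>0$ do not depend on $n$ and may change from line to line.

### 6.1 The training error

The fit $g_k$ is an orthogonal projection of $r_k$. Hence
$$e_k-e_{k+1}=\nu(2-\nu)\rho_k^2\ge\nu\rho_k^2,\qquad\nu\sum_k\rho_k^2\le\|Y\|_n^2. \tag{6.1}$$
Let $|h|_*$ be the infimum of $\sum_l\|h_l\|_n$ over all finite sums of functions $h_l\in\mathcal G_n$ with $\sum_lh_l=h$ on the sample. Since $\mathcal G_n$ is closed under scalar multiples, (2.1) gives $|\langle r_k,g\rangle_n|\le\rho_k\|g\|_n$ for $g\in\mathcal G_n$. Therefore
$$|\langle r_k,h\rangle_n|\le\rho_k|h|_* . \tag{6.2}$$
The values $\theta_R$ of $g_k$ on its cells satisfy
$$\sum_R\theta_R^2P_n(R)=\rho_k^2,\qquad\sum_R\theta_R^2\le(n/N)\rho_k^2 . \tag{6.3}$$

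The first lemma is a quantitative form of arguments of Jones (1987) and DeVore and Temlyakov (1996).

**Lemma 1** *Assume (A1) and (A2). Almost surely, $\limsup_ne_{k_n}\le\sigma_*^2$ for every sequence $k_n\to\infty$.*

Proof: Suppose that $|h|_*\le H$ and $e_l\ge\|Y-h\|_n^2+\delta$, where $H,\delta>0$. Put $H_k=H+\nu\sum_{i<k}\rho_i$. For $k<l$, convexity and (6.2) give
$$\delta\le e_k-\|Y-h\|_n^2\le2\langle r_k,h-F_k\rangle_n\le2\rho_kH_k .$$
Thus $H_{k+1}^2\ge H_k^2+\nu\delta$, and by (6.1),
$$\|Y\|_n^2\ge\frac\delta2\sum_{k<l}\frac{H_{k+1}-H_k}{H_k}\ge\frac\delta2\log\frac{H_l}{H}\ge\frac\delta4\log\Big(1+\frac{\nu\delta l}{H^2}\Big). \tag{6.4}$$

Now choose a finite sum $h$ of tree functions with $\|h-f^*\|^2\le\delta$. Delete every split with one side of probability zero; this changes $h$ only on a null set. By (A2), the remaining trees are almost surely admissible for large $n$. Then $|h|_*$ is bounded by a constant $H$. Moreover $\|Y-h\|_n^2\to\sigma_*^2+\|h-f^*\|^2$, and $\|Y\|_n$ is bounded. So (6.4) implies $\limsup e_{k_n}\le\sigma_*^2+2\delta$. Let $\delta\to0$ along a sequence. $\square$

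### 6.2 Truncated part and tails of the fit

Put $\tau_Lu=\max(-L,\min(u,L))$ and $\bar\tau_Lu=u-\tau_Lu$. Truncation is used only in the analysis. Define
$$D_n(L)=\|\tau_LY-\tau_L\hat F\|^2-\|\tau_LY-\tau_L\hat F\|_n^2 .$$

**Lemma 2** *Assume (A1) and (A2). The following holds on almost every sample path, also along subsequences. Suppose that $m\to\infty$, $L=L_n\to\infty$, $D_n(L)\to0$, and that either $f=f^*$ or $\|\hat F\|$ is bounded. Then*
$$\|\tau_L\hat F-f^*\|\to0,\qquad\|\bar\tau_L\hat F\|_n\to0,\qquad e_m\to\sigma_*^2 .$$

Proof: We have $\|\bar\tau_LY\|\to0$. Also $\|\bar\tau_LY\|_n\to0$, by the strong law at each fixed integer level. Both $\tau_L$ and $\bar\tau_L$ are nondecreasing, so
$$e_m\ge\|\tau_LY-\tau_L\hat F\|_n^2+\|\bar\tau_LY-\bar\tau_L\hat F\|_n^2 . \tag{6.5}$$
Lemma 1 and $D_n(L)\to0$ now give $\limsup\|Y-\tau_L\hat F\|^2\le\sigma_*^2$. Since $f-f^*$ is orthogonal to $\hat F$ and to $f^*$,
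$$\|Y-\tau_L\hat F\|^2=\sigma_*^2+\|\tau_L\hat F-f^*\|^2+2\langle f-f^*,\bar\tau_L\hat F\rangle .$$
The inner product vanishes if $f=f^*$. Otherwise its modulus is at most $\|(f-f^*)\mathbf 1_{[|\hat F|>L]}\|\,\|\hat F\|$, which tends to zero because $P(|\hat F|>L)\le\|\hat F\|^2/L^2\to0$. This proves the first assertion.

It follows that the first term on the right of (6.5) tends to $\sigma_*^2$. By Lemma 1, $e_m\to\sigma_*^2$ and the second term tends to zero. $\square$

The next lemma controls the tails away from the sample. Uniform approximation by a short average is familiar from margin bounds (Schapire et al., 1998), and sup-norm covers are used for smooth losses by Srebro et al. (2010). To lose only one logarithm, we need averages of fewer than $\epsilon^{-2}$ terms. We use two known results.

* (Matoušek et al., 1993.) Suppose that a system of subsets of a finite set induces $O(s^v)$ subsets on any $s$ elements, where $v\ge2$. Then for $0<\epsilon\le1/2$ there is a nonempty subset of size $O(\epsilon^{-2+2/(v+1)}\log^2(1/\epsilon))$ on which the relative frequency of every set in the system differs by at most $\epsilon$ from its overall relative frequency.
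* (Vapnik and Chervonenkis; see Anthony and Shawe-Taylor, 1993.) If a class $\mathcal A$ induces at most $S$ subsets on any $2n$ points, then with probability at least $1-4Se^{-n\delta/4}$, all $A\in\mathcal A$ satisfy $P(A)-P_n(A)\le\sqrt{\delta P(A)}$. In that case $P(A)\le2P_n(A)+\delta$.

**Lemma 3** *Almost surely, for all large $n$, the following holds. For every finite sum $G=\sum_lb_l\mathbf 1_{R_l}$ over rectangles with $\sum_l|b_l|\le V$, and every $L\ge0$,*
$$\|\bar\tau_{4L}G\|^2\le32\|\bar\tau_LG\|_n^2+CV^2\frac{\log n}n ,$$
*where $C$ depends only on $p$.*

Proof: By homogeneity let $V=1$. Then $G$ is a difference of two convex combinations of indicators of rectangles, where the empty rectangle is allowed.

Apply the first result to a finite list of rectangles and the sets $\{l:x\in R_l\}$, $x\in\mathbb R^p$. On $s$ rectangles these induce at most $(2s+1)^p$ subsets. Weights are handled by rational approximation and repetition in the list. We obtain $\alpha=\alpha(p)\in[1,2)$ with the following property. For each integer $j\ge0$ there is a difference $G_j$ of two averages of at most $C2^{\alpha j}$ rectangle indicators such that $\sup_x|G(x)-G_j(x)|\le2^{-j}/4$. Hence
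$$\{|G|>2^{-j}\}\subseteq\{|G_j|>\tfrac34\,2^{-j}\}\subseteq\{|G|>2^{-j-1}\}.$$

Rectangles induce at most $(2n+1)^{2p}$ subsets on $2n$ points. So the class of all possible middle sets has $\log S\le C2^{\alpha j}\log n$. Apply the second result with $\delta=C'2^{\alpha j}\log n/n$. For large $C'$, the exceptional probabilities are summable over $j$ and $n$.

Given $0<y\le1$, choose $j$ with $2^{-j}\le y<2^{1-j}$. Almost surely, for large $n$ and simultaneously for all $G$ and $y$, we get
$$P(|G|>y)\le2P_n(4|G|>y)+Cy^{-\alpha}\frac{\log n}n .$$
The left side vanishes for $y>1$. Multiply by $2(y-4L)_+$ and integrate over $(0,1]$. The assertion follows because $\int_0^1y^{1-\alpha}dy<\infty$. $\square$

*Proof of Theorem 1:* The fit is a linear combination of at most $s=dm$ rectangle indicators, and $s\log n=O(N)=o(n)$. On the sample, all such combinations lie in at most $(n+1)^{2ps}$ vector spaces of dimension at most $s$.

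We use Theorems 9.1, 9.4 and 9.5 of Györfi et al. (2002). The truncations at level $L$ of one such space have empirical $L_1$-covering number at most $(CL/\epsilon)^{C(s+1)}$ at small radius $\epsilon$. For a class with values in $[0,B]$ and covering numbers at most $\mathcal N(\cdot)$,
$$\mathbb P[\sup|P_n-P|>\epsilon]\le8\,\mathcal N(\epsilon/8)\exp\big(-n\epsilon^2/(128B^2)\big).$$
The loss $(\tau_Ly-u)^2$ is bounded by $4L^2$ and is $4L$-Lipschitz in $u\in[-L,L]$. So for fixed $L$ and $\epsilon$ the bound is $\exp(o(n)-cn)$. Almost surely, therefore, $D_n(L)\to0$ for every integer $L$.

Fix a sample path on which this and Lemmas 1–3 hold. Choose integers $L=L_n\to\infty$ so slowly that $D_n(L)\to0$ and $D_n(4L)\to0$. By (6.3), the absolute coefficients of $\hat F$ add up to at most $V=\sqrt{dn/N}\sum_{k<m}\rho_k$. Since $m\log n=O(N)$,
$$V^2\frac{\log n}n\le\frac Cm\Big(\sum_{k<m}\rho_k\Big)^2 . \tag{6.6}$$
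This is bounded by (6.1). Also $\|\hat F\|_n\le2\|Y\|_n$. So Lemma 3 at level zero shows that $\|\hat F\|$ is bounded, and Lemma 2 applies at both levels $L$ and $4L$.

We now show that (6.6) tends to zero. Let $l=\lfloor\sqrt m\rfloor$. Lemma 1 and $e_m\to\sigma_*^2$ give $e_l-e_m\to0$. By (6.1) and the Cauchy–Schwarz inequality,
$$\sum_{k<m}\rho_k\le\sqrt{l/\nu}\,\|Y\|_n+\sqrt{m(e_l-e_m)/\nu}=o(\sqrt m).$$
Lemma 3 and $\|\bar\tau_L\hat F\|_n\to0$ now give $\|\bar\tau_{4L}\hat F\|\to0$. Together with $\|\tau_{4L}\hat F-f^*\|\to0$, this proves the theorem. $\square$

### 6.3 The staircase distribution

*Proof of Theorem 2:* By making the surplus coordinates of $X$ constant, we may assume $p=d-1\ge2$. Then a tree has at most $p$ splits, and $f=f^*$. Restrict $n$ to a subsequence on which $m\log(2N)/N\to\infty$ and either $N\to\infty$ (Case 1) or $N$ is bounded (Case 2).

*Step 1: construction.* The distribution consists of a base atom at $(1,1,0,\ldots,0)$ and finite blocks $j=1,2,\ldots$, which we construct inductively together with the $n_j$. The first two coordinates of block $j$ lie in $[4^{-j},2\cdot4^{-j}]$. Its mass is at most $\beta_j=2^{-j}/(20n_{j-1})$, where $n_0=1$. The base atom receives the remaining mass, which exceeds $1/2$, and $f=0$ there.

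Suppose that blocks $1,\ldots,j-1$ are fixed. We describe block $j$ for a candidate sample size $n$, and at the end take $n_j=n$ large. Constants may now depend on $j$ and on the earlier blocks.

In Case 1 let $K=N$. In Case 2 let $K\ge\sup N$ be a large constant, specified below. Put $M=\lceil K^{1/4}\rceil$ and $T=2M-3$. Rescale the first two coordinates so that the square of block $j$ becomes $[0,M]^2$. The *staircase* consists of the points
$$v_i=(\lfloor i/2\rfloor,\lceil i/2\rceil,0,\ldots,0),\qquad1\le i\le2M-1,$$
with masses
$$P(v_1)=4^{-j}\frac{\log T}n,\qquad P(v_2)=\frac{2K}n,\qquad P(v_i)=\frac{\log T}n\quad(3\le i\le2M-1).$$
We call the last $T$ atoms *light*.

The block also has *anchors*, which share the mass $\beta_j/2$ equally. They are the four corners of $[0,M]^2\times\{0\}^{p-2}$, and the points $v_i+u_l$ for $3\le l\le p$ and $i\in I$. Here $u_l$ is the $l$-th unit vector, $I=\{2\}$ in Case 1, and $I=\{1,\ldots,2M-1\}$ in Case 2. For large $n$ the block has mass at most $\beta_j$. Put
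$$f(v_1)=\Gamma=\sqrt{2^jn/\log T},$$
and $f=0$ on the rest of the block. The block contributes $2^{-j}$ to $\|f\|^2$, so $f\in L_2(P)$.

Call the anchors of block $j$, all atoms of earlier blocks and the base atom *heavy*. Their number does not depend on $n$, and their masses are at least $2\mu$ for some $\mu>0$ not depending on $n$. Let $E$ be the event that

1. no observation falls into a later block;
2. each heavy atom has empirical mass at least $\mu$;
3. $P_n(v_1)/P(v_1)\in[1/2,2]$, the atom $v_2$ has between $K$ and $3K$ observations, and the rest of the staircase has at most $2T\log T$ observations;
4. exactly one light atom, say $v_{i_0}$, is unobserved.

Condition 1 fails with probability at most $1/20$. As $K\to\infty$ and $n/K\to\infty$, the probability of condition 3 tends to one. The number of unobserved light atoms has $s$-th factorial moment
$$T(T-1)\cdots(T-s+1)(1-s\log T/n)^n\to1 .$$
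It is therefore asymptotically Poisson with mean one, and the probability of condition 4 tends to $1/e$. In Case 2, fix $K$ so large that $2T\log T<K$ and conditions 3 and 4 hold together with probability at least $1/3$ for all large $n$. In both cases the probability of condition 2 tends to one. Thus $\mathbb P[E]\ge1/4$ for large $n$, however the later blocks are chosen.

From now on we work on $E$, with $n$ so large that $\mu n\ge N$ and $2T\log T<K$. All bounds are uniform on $E$. We will show that $|\hat F(v_{i_0})|=(1+o(1))\Gamma$.

*Step 2: an alternating sum.* Put $\Lambda(F)=\sum_{i=1}^{2M-1}(-1)^iF(v_i)$. Such functionals are classical in approximation by additive functions (Diliberto and Straus, 1951). A rectangle meets the staircase in a run of consecutive points, so $|\Lambda(\mathbf 1_R)|\le1$.

Let $R$ be a cell of an admissible tree which contains no heavy atom. Then $R$ contains some $v_i$ with $i\in I$; in Case 1 this follows from condition 3. To exclude the anchors $v_i+u_l$, the tree needs a split in each coordinate $l\ge3$. At most two splits remain for the first two coordinates.

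Since $R$ contains no corner of the square, one of its first two sides contains neither $0$ nor $M$. That side lies in $(0,M)$ and uses both splits, so the other side is $\mathbb R$. Hence $R$ meets the staircase in a union of columns $\{v_{2a},v_{2a+1}\}$ or of rows $\{v_{2a-1},v_{2a}\}$, and $\Lambda(\mathbf 1_R)=0$.

On a cell with a heavy atom, $|g_k|\le\rho_k/\sqrt\mu$ by (6.3). We conclude that
$$|\Lambda(\hat F)|\le C\sum_{k<m}\rho_k . \tag{6.7}$$

*Step 3: representing single atoms.* For $2\le i\le2M-1$, let $S_i=\{v_1,\ldots,v_i\}$ if $i$ is even, and $S_i=\{v_2,\ldots,v_i\}$ if $i$ is odd. On the sample, $S_i$ is a cell of an admissible tree. Indeed, two splits cut out a horizontal or vertical strip, and one split in each further coordinate removes the anchors above it. Every cell that is split off contains an anchor, and $S_i$ contains $v_2$. Since $S_i$ has at most $4K$ observations, $|\mathbf 1_{S_i}|_*\le2\sqrt{K/n}$.

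Because $v_{i_0}$ is unobserved, $\mathbf 1_{S_{i_0}}-\mathbf 1_{S_{i_0-1}}=\pm\mathbf 1_{v_1}$ on the sample. Thus $|\mathbf 1_{v_1}|_*\le4\sqrt{K/n}$. Taking differences of initial segments, we obtain
$$|\mathbf 1_S|_*\le12\sqrt{K/n}\quad\text{for every run $S$ of consecutive staircase points.} \tag{6.8}$$

We also have
$$|\mathbf 1_y|_*\le C\quad\text{for every heavy atom }y. \tag{6.9}$$
To see this, write $\mathbf 1_y$ on the set of heavy atoms as a signed sum of $2^p$ indicators of orthants. Each orthant is a cell of a tree. Deleting the splits with no heavy atom on one side makes that tree admissible and preserves its partition of the heavy atoms. The resulting cell meets the staircase in a run, which we subtract using (6.8).

*Step 4: the observed light atoms stay small in Case 1.* Let $Z$ be the set of observed light atoms. Put $w_z=P_n(z)$, $W=\sum_{z\in Z}w_z\le2T\log T/n$ and $\Phi_k=\sum_{z\in Z}w_zF_k(z)^2$. We claim that
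$$\Phi_k\le C\,T\log T/N\quad\text{for all }k. \tag{6.10}$$

Let $(a_1,a_2)$ be the first two coordinates of $v_{i_0-1}$. For $l=1,2$ define
$$\psi_l(t)=1\ \text{ on }[1,a_l],\qquad\psi_l(t)=M\ \text{ on }(a_l,M],\qquad\psi_l(t)=t\ \text{ otherwise},$$
and let $\pi(x)=(\psi_1(x_1),\psi_2(x_2),x_3,\ldots,x_p)$. The light atoms before $v_{i_0}$ are mapped to $v_2$. Those after $v_{i_0}$ exceed $v_{i_0-1}$ in both coordinates and are mapped to the corner $(M,M,0,\ldots,0)$. All observed points outside $Z$ are fixed by $\pi$.

The $\psi_l$ are nondecreasing and left-continuous, so $g_k\circ\pi$ arises from $g_k$ by moving split points. Each cell of $g_k$ contains $v_2$ or a heavy atom, and these are fixed by $\pi$. Hence $g_k\circ\pi\in\mathcal G_n$. On the sample, the two functions differ only on $Z$, where $Y=0$. So (2.1) gives
$$\sum_zw_z\big(F_k(z)+g_k(z)\big)^2\le\sum_zw_z\big(F_k(z)+g_k(\pi z)\big)^2 .$$
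Since $\nu^2\le\nu$, it follows that
$$\Phi_{k+1}-\Phi_k\le\nu\sum_zw_z\big(2F_k(z)g_k(\pi z)+g_k(\pi z)^2\big). \tag{6.11}$$
Summation by parts yields
$$\nu\sum_{k<l}F_k(z)g_k(\pi z)=F_l(z)F_l(\pi z)-\nu\sum_{k<l}g_k(z)F_{k+1}(\pi z).$$

By (6.3), $|g_k|\le\sqrt{n/N}\rho_k$ everywhere. At $y=\pi z$ the response is zero, so (6.2) gives $P_n(y)|F_k(y)|\le\rho_k|\mathbf 1_y|_*$. By (6.8) and (6.9), $|F_k(\pi z)|\le C\sqrt{n/N}\rho_k$. Finally $\sum_k\rho_k^2\le e_0/\nu\le C$ on $E$. Summing (6.11) over $k<l$, and using $\sum_zw_z|F_l(z)|\le\sqrt{W\Phi_l}$, we arrive at
$$\Phi_l\le C\sqrt{\Phi_lWn/N}+CWn/N .$$
This proves (6.10).

*Step 5: the large response is fitted.* Put $H=\sqrt{K/\log K}$. In both cases $m/H^2\to\infty$, and $H=o(\Gamma)$ by (A2). The residual $r_k$ is a function of $X$, with $|r_k(y)|\le\sqrt{e_k/P_n(y)}$ at each observed atom $y$. We expand it into indicators of atoms and use (6.8) and (6.9).

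In Case 2 this gives $|r_k|_*\le C\sqrt{e_k}$. In Case 1 we use $\sum_{z\in Z}|F_k(z)|\le\sqrt{Tn\Phi_k}$ and get
$$|r_k|_*\le CH\sqrt{e_k}+C\sqrt{NT\Phi_k}.$$
By (6.10) and $\Phi_k\le e_k$, the last term is at most $Ce_k^{1/4}\sqrt N\,(T^3\log T/N)^{1/4}$. As $T\asymp N^{1/4}$, this is at most $CHe_k^{1/4}$.

Since $e_k\le C$, we have $|r_k|_*\le CHe_k^{1/4}$ in both cases. Now (6.2) with $h=r_k$ gives
$$e_k^{3/4}\le CH\rho_k .$$
With (6.1), this has two consequences. First, $me_m^{3/2}\le CH^2$, so $e_m\to0$. Second, omitting the terms with $e_k=0$,
$$\sum_k\rho_k\le CH\sum_k\frac{e_k-e_{k+1}}{e_k^{3/4}}\le CH\int_0^{e_0}t^{-3/4}dt=o(\Gamma).$$
By (6.7), $\Lambda(\hat F)=o(\Gamma)$.

It remains to inspect the terms of $\Lambda(\hat F)$. From $P_n(v_1)\Gamma^2\ge2^{-j-1}$ and $e_m\to0$ we get $\hat F(v_1)=(1+o(1))\Gamma$. Next, $|\hat F(v_2)|\le\sqrt{ne_m/K}=o(\Gamma)$. Finally,
$$\sum_{z\in Z}|\hat F(z)|\le\sqrt{Tn\Phi_m}=o(\Gamma),$$
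by (6.10) in Case 1 and by $\Phi_m\le e_m$ in Case 2, with $Z$ and $\Phi_m$ defined as in Step 4. The only remaining term must satisfy $|\hat F(v_{i_0})|=(1+o(1))\Gamma$. Since $f(v_{i_0})=0$,
$$\|\hat F-f\|^2\ge(1+o(1))\Gamma^2\frac{\log T}n=(1+o(1))2^j\quad\text{on }E .$$
A sufficiently large choice of $n_j=n>n_{j-1}$ completes the induction. $\square$

### 6.4 One predictor variable

*Proof of Theorem 3:* The admissible midpoint splits divide $\mathbb R$ into intervals $B_1,\ldots,B_s$, on which every $F_k$ is constant. The outer intervals $B_1,B_s$ contain at least $N$ observations each. Every inner interval contains exactly one distinct observed value. Steps 1–3 prove sufficiency, so let $m=o(n^2)$ and assume (A1).

*Step 1: the truncated fit.* On an enlarged probability space, write $X_i=Q(U_i)$, where $Q$ is the quantile function and $U_i$ is uniform. Divide $(0,1)$ into $J$ equal intervals $A$, with $\sqrt m\ll J\ll n$. Fix $L$, and let $o_A\le2L$ be the oscillation of $\tau_L\hat F\circ Q$ on $A$.

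Fix $\delta>0$. By the Glivenko–Cantelli theorem, for large $n$ any stump which causes a jump in $[2\delta,1-2\delta]$ has at least $\delta n$ observations on both sides. Its jump is then at most $2\rho_k/\sqrt\delta$. By (6.1),
$$J^{-1}\sum_Ao_A\le2L(4\delta+2/J)+O_P\big(J^{-1}\sqrt{m/\delta}\big).$$
As $\delta$ is arbitrary, the left side is $o_P(1)$.

For any fixed bounded function $\phi$ of $Y$, the Cauchy–Schwarz inequality gives
$$\sum_A|(P_n-P)(\phi\,\mathbf 1_{[U\in A]})|=O_P(\sqrt{J/n}). \tag{6.12}$$
Taking $\phi=1$, we see that $\tau_L\hat F\circ Q$ is within $o_P(1)$, in both $L_1(P)$ and $L_1(P_n)$, of a function which is bounded by $L$ and constant on each $A$. For such functions, expand the squared loss and apply (6.12) with $\phi=1,\tau_LY,(\tau_LY)^2$. This shows $D_n(L)=o_P(1)$.

The same then holds for some $L=L_n\to\infty$. Lemma 2, applied along almost surely convergent subsequences, gives $\|\tau_L\hat F-f\|=o_P(1)$ and $\|G\|_n=o_P(1)$ for $G=\bar\tau_L\hat F$. We must show $\|G\|=o_P(1)$.

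*Step 2: the jumps.* Let $\bar Y_a$ be the mean response in $B_a$, and let $\Delta_a$ be the jump of the current fit from $B_a$ to $B_{a+1}$. Suppose that $g_k$ splits there, with values $b<b'$ on the left and right.

Changing its value on $B_a$ to $b'$, or on $B_{a+1}$ to $b$, gives another member of $\mathcal G_n$. By (2.1), the mean residual is therefore at most $(b+b')/2$ on $B_a$ and at least $(b+b')/2$ on $B_{a+1}$. So $\Delta_a$ can increase only when $\Delta_a\le\bar Y_{a+1}-\bar Y_a$. By symmetry, it can decrease only when the reverse inequality holds. If $\gamma_a$ is the largest modulus of a single change of $\Delta_a$, the final fit satisfies
$$|\Delta_a|\le|\bar Y_a|+|\bar Y_{a+1}|+\gamma_a,\qquad\sum_a\gamma_a^2\le2(n/N)\|Y\|_n^2 . \tag{6.13}$$
The second bound follows from (6.1) and (6.3).

*Step 3: from the sample to the population.* Define Lindley's recursion $q_0=0$, $q_a=(q_{a-1}+P(B_a)-2P_n(B_a))_+$. Its solution is
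$$q_a=\max_{0\le l\le a}(P-2P_n)(B_{l+1}\cup\cdots\cup B_a).$$
Let $G_a$ be the value of $G$ on $B_a$. We have $P(B_a)\le2P_n(B_a)+q_a-q_{a-1}$, $|G_{a+1}-G_a|\le|\Delta_a|$ and $\sum_aG_a^2\le n\|G\|_n^2$. Summation by parts gives
$$\begin{aligned}\|G\|^2&\le2\|G\|_n^2+q_sG_s^2+\sum_{a<s}q_a(G_a^2-G_{a+1}^2)\\&\le\Big(2+\frac{nq_s}N\Big)\|G\|_n^2+2\|G\|_n\Big(n\sum_{a<s}q_a^2\Delta_a^2\Big)^{1/2}.\end{aligned} \tag{6.14}$$

Let $\xi_i$ be the supremum of $(nP(A)-2\#\{l\ne i:X_l\in A\})_+$ over all intervals $A\subseteq\mathbb R$ whose closure contains $X_i$. If $X_i\in B_a$, then $nq_a\le\xi_i$. If $B_a$ is an inner interval, then also $nq_{a-1}\le\xi_i$, because $B_a$ has no observation to the left of $X_i$.

We claim that $\mathbb P[\xi_i>t\,|\,X_i,Y_i]\le Ce^{-ct}$. Split $A$ into its parts below, at and above $X_i$. After the quantile transform, each part ranges over intervals with one fixed endpoint. If one part contributes more than $t/3\ge2$, then for some integer $l\ge t/3-1$ the interval of length $l/n$ at that endpoint contains at most $l/2$ of the other observations. By Chernoff's bound this has probability at most $e^{-cl}$ for $n\ge4$. Summing over $l$ proves the claim.

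Consequently $\mathbb E[\xi_i^2Y_i^2]\le C\,\mathbb EY^2$ and $\max_i\xi_i=O_P(\log n)$. In (6.13), bound $\bar Y_a^2$ by $\sum_{X_i\in B_a}Y_i^2$ for inner intervals, and by $(n/N)\|Y\|_n^2$ for outer ones. Since $N\ge\log^2n$,
$$n\sum_{a<s}q_a^2\Delta_a^2\le\frac6n\sum_i\xi_i^2Y_i^2+\frac{12}N\max_i\xi_i^2\,\|Y\|_n^2=O_P(1).$$
Also $nq_s/N=o_P(1)$. Now (6.14) gives $\|G\|=o_P(1)$, which proves sufficiency.

*Step 4: necessity.* Suppose that $m\ge cn^2$ along a subsequence. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair sign, so that $f=0$ and $e_0=1$.

The indicator of an inner interval has $|\cdot|_*\le2$, so by (6.2) its single residual has modulus at most $2n\rho_k$. Each outer interval contributes at most $\rho_k^2+N/n$ to $e_k$. Hence
$$e_k\le6n^2\rho_k^2+2N/n .$$
For large $n$, we thus have $\rho_k^2\ge1/(24n^2)$ as long as $e_k\ge1/2$. By (6.1), $e_m\le1-\eta$ with $\eta=\min(1/2,\nu c/24)$.

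It follows that $P_n|\hat F|\ge\langle Y,\hat F\rangle_n\ge\eta/2$. Since $\|\hat F\|_n\le2$, the Cauchy–Schwarz inequality shows that $|\hat F(X_i)|\ge\eta/4$ for at least $\eta^2n/64$ observations.

With midpoint splits, $\hat F$ is constant on the set of points nearest to $X_i$. This set has length less than $\epsilon/n$ with probability at most $4\epsilon$. Take $\epsilon=\eta^2/1024$. By Markov's inequality, with probability at least $1/2$ there are at most $\eta^2n/128$ such short sets. On this event $\|\hat F-f\|^2\ge(\eta/4)^2\epsilon\eta^2/128$, so consistency fails. $\square$
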